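# Convergence Exponents of Diagonal Search for Learning Pareto Fronts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagonal search of Bakhirkin, Basset, Maler and Requeno learns a Pareto front in $[0,1]^n$ by searching the diagonal of the largest unexplored box and splitting what remains of it into sub-boxes. We ask how the splitting affects the number of steps, about $\delta^{-\theta}$ in the worst case, needed to leave an unexplored volume $\delta$. We assume exact line searches and no propagation of dominance between boxes. The known bounds on $\theta$ are exponential in $n$, while $\theta\ge n-1$ is unavoidable. For the basic splitting into $2^n-2$ boxes we prove $\theta\le 24n$. This splitting has the optimal exponent for $n\le3$, but $\theta\ge(1+c)n$ for some $c>0$ and all large $n$. For the merged splitting into $2n-3$ boxes, $\theta$ is of order $2^n$. Finally, a splitting into $2n-2$ boxes that orders the coordinates by side length attains $\theta=n-1$ in every dimension.

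## 1 Introduction

The feasible costs of a *multi-criteria optimization* problem form an upward-closed set, whose boundary carries the *Pareto front*. The satisfying valuations of a temporal formula with monotone parameters have the same structure. When membership in the set is decided by an oracle, the boundary can be learned by the method of [1,7]. It takes the largest unexplored box, locates the boundary on its diagonal, removes the two corner boxes that monotonicity classifies, and decomposes the remainder.

Two decompositions are given in [1]. The *basic* one has $2^n-2$ boxes. The *merged* one joins adjacent boxes and has only $2n-3$. The analysis in [1, Sect. 6] bounds the number of steps by $O(\delta^{-\kappa_n2^{n-1}})$, where $\kappa_n$ is the number of boxes created per step. This suggests that fewer boxes mean faster convergence.

In this paper we ask what the decomposition really does to the rate. We work in the setting of that analysis: the point on the diagonal is found exactly, and a step changes only the box being searched. The table gives our bounds on the worst-case exponent $\theta$, which is always at least $n-1$.

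| Decomposition | Boxes | Upper bound from [1] | This paper |
|---|---|---|---|
| merged, $n\ge4$ | $2n-3$ | $(2n-3)2^{n-1}$ | $2^{n-2}-1<\theta<2^{n+1}$ |
| sorted (new) | $2n-2$ | | $\theta=n-1$ |
| basic, $n\le3$ | $2^n-2$ | $4$ and $24$ | $\theta=n-1$ |
| basic, any $n$ | $2^n-2$ | $(2^n-2)2^{n-1}$ | $\theta\le24n$, and $\theta\ge(1+c)n$ for large $n$ |

Merging thus turns a linear exponent into an exponential one, and sorting with one more box makes the exponent optimal. The basic decomposition treats all coordinates alike, yet a suitable front in high dimension makes it cut the irrelevant coordinates faster than the relevant ones.

## 2 Related Work

Diagonal search originates in [7], following the query-based approximation of Pareto fronts in [6]. It was applied to time series in [12]. Mell et al. [8] use a related subdivision and prove that the unexplored volume tends to zero. The hyperboxing algorithm of Dächert and Teichert [2] also searches diagonals, but works with overlapping boxes and measures them by their shortest side. We know of no rate for the algorithm of [1] better than the one proved there.

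The benchmark $\delta^{-(n-1)}$ is classical. A regular grid of line searches attains it, and it is also the deterministic complexity of integrating a monotone function of $n-1$ variables [10]. Our question concerns a particular adaptive method, in the spirit of the study of the Chord algorithm in [3]. For monotone functions of one variable, greedy refinement of boxes is analyzed in [9,4]. Cutting the longest sides first is a standard device in global optimization [5], and our sorted decomposition borrows it.

## 3 Preliminaries

### 3.1 Notation

Let $X=[0,1]^n$ with $n\ge2$. A *monotone partition* $(\underline X,\overline X)$ consists of an upward-closed set $\overline X$ and its complement. We write $x\ll x'$ if $x_i<x_i'$ for all $i$, and $\Sigma(x)=\sum_ix_i$. A box $B=\lfloor\underline x,\overline x\rceil$ has sides $a_i=\overline x_i-\underline x_i$ and volume $|B|$. Boxes are called disjoint when their interiors are. Outside Sect. 7, implied constants may depend on $n$ but never on the partition.

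### 3.2 Diagonal search

An exact search in $B$ returns its *ratio* $\lambda\in[0,1]$. The point $\underline x+t(\overline x-\underline x)$ is in $\underline X$ for $t<\lambda$ and in $\overline X$ for $t>\lambda$. For $t=\lambda$ it is the *cut point* $y$. We always write $\mu=1-\lambda$. A word $\beta\in\{0,1,\star\}^n$ defines the sub-box $B_\beta$ whose $i$th interval is $[\underline x_i,y_i]$, $[y_i,\overline x_i]$ or $[\underline x_i,\overline x_i]$ when $\beta_i$ is $0$, $1$ or $\star$.

**Definition 1 (Decompositions).** *A decomposition is a set of words whose subcubes partition $\{0,1\}^n\setminus\{0^n,1^n\}$. We consider three.*

1. *The* basic *one consists of all words of $\{0,1\}^n\setminus\{0^n,1^n\}$.*
2. *The* merged *one [1] consists of $\star^{n-3}10\star$, $\star^{n-2}10$, $\star^{n-3}0{\star}1$, and of $\star^{n-r}10^{r-1}$ and $\star^{n-r}01^{r-1}$ for $4\le r\le n$.*
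3. *The* sorted *one first renumbers the coordinates of the current box so that $a_1\ge\dots\ge a_n$. It consists of $1^k0\star^{n-k-1}$ and $0^k1\star^{n-k-1}$ for $1\le k<n$.*

**Algorithm 1** Diagonal search with exact cut points

> $L=\{X\}$
> **while** the total volume of $L$ exceeds $\delta$ **do**
> &emsp; remove a largest box $B$ from $L$ and compute $\lambda$ and $y$
> &emsp; classify $\lfloor\underline x,y\rceil$ as infeasible and $\lfloor y,\overline x\rceil$ as feasible
> &emsp; **if** $0<\lambda<1$ **then** add to $L$ the boxes $B_\beta$ of the decomposition
> **end while**

**Definition 2 (Convergence Exponent).** *Let $S(\delta)$ be the largest number of steps of Algorithm 1 over all monotone partitions and all ways of breaking ties. The exponent is $\theta=\limsup_{\delta\to0}\ln S(\delta)/\ln(1/\delta)$.*

### 3.3 Counting boxes

Run without stopping, the algorithm builds a tree of boxes. We count a box among its own ancestors and descendants. Every word contains a $0$ and a $1$, so a child has at most $\lambda\mu\le1/4$ times the volume of its parent. In particular, boxes with volumes in $[w,2w)$ are disjoint.

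Let $N(v)$ be the largest possible number of boxes of volume at least $v$. These boxes are searched first, and afterwards the list is some $L(v)$. A step classifies a fraction $\lambda^n+\mu^n\ge2^{1-n}$ of its box [1, Lemma 1]. Hence $N(v)=O(1/v)$, and $L(v)$ has at most $2^nN(v)=O(1/v)$ members.

**Lemma 1.** *Let $0<p<1$.*

1. *We have $S(2^nvN(v))\le N(v)$. In particular, $N(v)=O(v^{-p})$ implies $\theta\le p/(1-p)$.*
2. *If the relative volumes $w_j$ of the children of every box satisfy $\sum w_j^p\le1$, then $N(v)=O(v^{-p})$.*
3. *Suppose that some tree has a family of boxes, including the root, in which every member has disjoint proper descendants in the family with fixed relative volumes $w_1,\dots,w_M$. If $\sum w_j^p\ge1$, then $\theta\ge p/(1-p)$.*

*Proof.* Item 1 holds because the boxes of $L(v)$ have volume below $v$. In item 2, any disjoint boxes of the tree satisfy $\sum|B|^p\le1$. So at most $w^{-p}$ boxes have volume in $[w,2w)$, and we sum over dyadic $w$.

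For item 3, start from the root and repeatedly replace each member of volume above $v$ by its $M$ descendants. We get disjoint boxes of volume $\Theta(v)$, at most $v$ each, with $\sum|B|^p\ge1$. There are at least $v^{-p}$ of them. After $v^{-p}/2$ steps, half of them are still covered by $L$, which therefore has volume $\Omega(v^{1-p})$. ∎

For completeness we recall the standard lower bound.

**Proposition 1.** *Every decomposition has $S(\delta)=\Omega(\delta^{-(n-1)})$.*

*Proof.* Let $\overline X=\{\Sigma(x)\ge1\}$ and $t=2\,n!\,\delta\le1$. The infeasible layer $1-t\le\Sigma(x)<1$ has volume at least $t/n!$. The points below a point $y$ with $\Sigma(y)\le1$ cover at most $t^n/n!$ of it. So at least $t^{1-n}/2$ steps are needed. ∎

This argument remains valid when dominance is propagated.

## 4 Clearance

Our upper bounds for the sorted and basic decompositions use monotonicity through one quantity. It measures how far a box extends on both sides of the cut points of its ancestors.

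**Definition 3 (Clearance).** *The step from a box with sides $a_i$ and ratio $\lambda$ to its child $B_\beta$ has clearance $\min(c^-,c^+)$, where*
$$c^-=\lambda\max_{\beta_i\ne1}a_i,\qquad c^+=\mu\max_{\beta_i\ne0}a_i .$$
*The clearance of a box is the smallest clearance of the steps leading to it, and is infinite for the root.*

Fix $\eta>0$ with $2^n\eta^{1/4}\le1/2$. A box is *balanced* if its own ratio lies in $[\eta,1-\eta]$.

**Lemma 2.**

1. *The children $B$ of an unbalanced box $A$ satisfy $\sum|B|^q\le\frac12|A|^q$ for all $q\ge1/4$.*
2. *The union of the balanced boxes of clearance below $\rho$ has volume at most $2n\eta^{-n}\rho$.*

*Proof.* Item 1 follows from $|B|\le\eta|A|$. For item 2, extend the partition to $\mathbb R^n$ by projecting onto $X$, and put
$$Z=\{x\in X: x-\rho\mathbf 1\in\underline X,\ x+\rho\mathbf 1\in\overline X\}.$$
A line $x+t\mathbf 1$ meets $Z$ in a range of $t$ of length at most $2\rho$. These lines enter $X$ through $n$ facets, so $|Z|\le2n\rho$.

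Let $B$ be balanced with clearance below $\rho$, and let $y$ be the cut point of a step responsible for this. If $c^-<\rho$, every $x\in B$ satisfies $x+\rho\mathbf1\gg y$, so $B\cap\underline X\subseteq Z$. If $c^+<\rho$, then likewise $B\cap\overline X\subseteq Z$. Both intersections have volume at least $\eta^n|B|$, so $|B|\le\eta^{-n}|B\cap Z|$. Sum over the maximal such boxes, which are disjoint. ∎

## 5 Two Decompositions with Linearly Many Boxes

For $n\ge3$, no decomposition has fewer than $2n-3$ words. Indeed, a word covers at most one of the $n$ vectors of weight $1$ and at most one of the $n$ vectors of weight $n-1$. A word covering one of each fixes exactly two letters and occupies a quarter of $\{0,1\}^n$, so there are at most three such words. The merged decomposition is therefore as small as possible, and the sorted one has one word more.

### 5.1 The merged decomposition

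**Theorem 1.** *For $n\ge4$, Algorithm 1 with the merged decomposition has $2^{n-2}-1<\theta<2^{n+1}$. The lower bound holds already for $\overline X=\{x_1\ge1/2\}$.*

*Proof.* For this set, a box whose first interval is $[0,1]$ has ratio $1/2$. Its children whose words begin with $\star$ have the same first interval. Their relative volumes $w_j\le1/4$ sum to $1-2^{2-n}$. Define $s$ by $4^s(1-2^{2-n})=1$, so that $\sum w_j^{1-s}\ge1$. Lemma 1(3) gives
$$\theta\ge 1/s-1\ge(2^{n-2}-1)\ln4-1>2^{n-2}-1 .$$

For the upper bound, let $s=2^{-n-1}$ and let $w_j$ range over all children of an arbitrary box. Hölder's inequality gives
$$\ln\sum w_j^{1-s}\le-\tfrac{15}{16}(\lambda^n+\mu^n)+2^{-n}\ln\sum\sqrt{w_j}.$$
If $\lambda,\mu\le3/4$, then $\lambda^n+\mu^n\ge2^{1-n}$ and
$$\sum\sqrt{w_j}\le\tfrac32+\tfrac12\sum_{i\ge2}\big((3/4)^{i/2}+(1/2)^{i/2}\big)<6 .$$
Otherwise $\lambda^n+\mu^n\ge(3/4)^n$ and $\sum\sqrt{w_j}\le\sqrt{2n}$. In both cases $\sum w_j^{1-s}\le1$, and Lemma 1 gives $\theta\le1/s-1$. ∎

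*Example 1.* Take $n=5$ and the single threshold $x_1\ge1/2$. Three children of relative volume $1/4$ and two of relative volume $1/16$ repeat the problem. Solving $3\cdot4^{-p}+2\cdot16^{-p}=1$ gives $\theta>10.9$, against the benchmark $4$.

### 5.2 The sorted decomposition

Sorting has the effect that a step of large clearance never cuts a short side.

**Lemma 3.** *With the sorted decomposition and $\rho\le1$, the number of boxes of clearance at least $\rho$ is $O(\rho^{-(n-1)}\ln^{n-1}(2/\rho))$.*

*Proof.* Call these boxes *clear*, and call a side *long* if its length is at least $\rho$. For the word $1^k0\star^{n-k-1}$ we have $c^-=\lambda a_{k+1}$ and $c^+=\mu a_1$. If this child is clear, then all the sides $a_1,\dots,a_{k+1}$ being cut are long, and the child keeps two long sides. The words $0^k1\star^{n-k-1}$ are symmetric.

The clear boxes form a subtree. Divide it into *phases*, the maximal connected parts on which the set of long coordinates is constant. A path from the root meets at most $n-1$ phases. Within a phase, all boxes have the same intervals in the other coordinates. So boxes of equal depth have disjoint projections on the long coordinates. These projections have volume at least $\rho^n$ and shrink by a factor of at least $4$ at each step. Hence a phase has depth $O(\ln(2/\rho))$.

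Fix a cube $Q$ of side $\rho$. If a box of the phase meets $Q$, its projection contains a cube of side $\rho$ inside the projection of the threefold enlargement of $Q$. So at most $3^n$ boxes of each depth meet $Q$. A phase thus has $O(\ln(2/\rho))$ boxes meeting $Q$, and their children start $O(\ln(2/\rho))$ further phases. In total, $O(\ln^{n-1}(2/\rho))$ clear boxes meet $Q$.

Every box other than the root contains the cut point of its parent. No two such points satisfy $y\ll y'$, since their midpoint would be both feasible and infeasible. In a grid of half-open cubes of side $\rho$, each diagonal chain of cubes therefore has at most one cube containing such points. There are $O(\rho^{-(n-1)})$ chains. ∎

**Theorem 2.** *For $n\ge2$, Algorithm 1 with the sorted decomposition stops within $O(\delta^{-(n-1)}\ln^{n-1}(1/\delta))$ steps. Hence $\theta=n-1$.*

*Proof.* Let $p=(n-1)/n$. By Lemmas 2(2) and 3, the number of balanced boxes with volume in $[w,2w)$ is
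$$O\big(\rho/w+\rho^{-(n-1)}\ln^{n-1}(2/\rho)\big).$$
Taking $\rho^n=w\ln^{n-1}(2/w)$ for small $w$ makes this $O((\ln(2/w)/w)^p)$.

Assign each box other than the root to its last balanced proper ancestor $A$, or to the root if there is none. By Lemma 2(1), the boxes assigned to $A$ satisfy $\sum|B|^{1/4}=O(|A|^{1/4})$. So $O((|A|/v)^{1/4})$ of them have volume at least $v$. Since $p>1/4$, summing over dyadic $w\ge v$ gives $N(v)=O((\ln(2/v)/v)^p)$. Apply Lemma 1(1) with $v$ a small constant multiple of $\delta^n/\ln^{n-1}(1/\delta)$. ∎

## 6 Convergence of the Basic Decomposition

### 6.1 Dimensions 2 and 3

**Theorem 3.** *For $n\le3$, Algorithm 1 with the basic decomposition has $\theta=n-1$.*

*Proof.* For $n=2$, apply Lemma 1 to $2\sqrt{\lambda\mu}\le1$. For $n=3$, fix $\gamma\in(0,1)$ and decrease $\eta$ so that $6\eta^{2/3}\le\gamma$. Give a box the weight $|B|^{2/3}$ if it is balanced and $\gamma|B|^{2/3}$ otherwise. Call it *regular* if it is the root, or if it is balanced with clearance at most $|B|^{1/3}/\eta$. By Lemma 2(2), the regular boxes with volume in $[w,2w)$ have total weight $O(1)$.

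We claim that the non-regular children of a box $A$ weigh at most $1+2\gamma$ times as much as $A$. For unbalanced $A$ this follows from $6\eta^{2/3}\le\gamma$. Let $A$ be balanced, with $a_1\ge a_2\ge a_3$. Each of its children $B_{110}$ and $B_{001}$ has clearance at most $a_3\le|A|^{1/3}\le|B_\beta|^{1/3}/\eta$. So each is either regular or has relative weight at most $\gamma$. The other four have total relative weight at most
$$2(\lambda\mu)^{2/3}(\lambda^{2/3}+\mu^{2/3})\le2\cdot4^{-2/3}\cdot2^{1/3}=1 .$$
This proves the claim.

Boxes of volume at least $v$ have depth at most $D=\log_4(1/v)$. Grouping them by their last regular ancestor gives $\gamma v^{2/3}N(v)=O((D+1)^2(1+2\gamma)^D)$. Since $\gamma$ is arbitrary, $N(v)=O(v^{-p})$ for every $p>2/3$. ∎

### 6.2 A linear bound in every dimension

Along a path of large clearance, every step must use both letters among the long coordinates. The next lemma limits how slowly an equally large set of coordinates can then shrink. Put $t=1/(2n)$.

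**Lemma 4.** *Let $J,J'$ be sets of $r$ coordinates each, and let $\Psi(B)=|B|^{1-t}\prod_{i\in J'}a_i^{1/r}$. The sum of $\Psi(B_\beta)$ over the words $\beta\in\{0,1\}^n$ that use both letters on $J$ is at most $\Psi(B)$.*

*Proof.* For $r\le1$ there is no such word. Otherwise assume $\lambda\le1/2$ by symmetry, and put $f(q)=\lambda^q+\mu^q$.

Suppose $\lambda\le2^{-r}$. Some letter on $J$ is $0$, and $f(1-t)\le2^t$. So the sum divided by $\Psi(B)$ is at most $r\lambda^{1-t}2^{tn}\le\sqrt2\,r\,2^{-3r/4}\le1$.

Suppose $\lambda>2^{-r}$. The function
$$\phi(q)=-(\ln f)'(q)=\frac{\lambda^q\ln(1/\lambda)+\mu^q\ln(1/\mu)}{f(q)}$$
is positive and non-increasing. Since $f$ decreases, $\phi(q+1/r)\ge\lambda^{1/r}\phi(q)\ge\phi(q)/2$. The sum over all words, divided by $\Psi(B)$, is $f(1-t)^{n-r}f(1-t+1/r)^r$. Its logarithm is at most $nt\,\phi(1-t)-\phi(1-t+1/r)\le0$. ∎

**Theorem 4.** *For $n\ge2$, Algorithm 1 with the basic decomposition has $\theta\le24n$.*

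*Proof.* Take a small $v_0$, and put $v_{k+1}=v_k^2$, $L_k=L(v_k)$ and $\rho_k=v_k^{t/6}$. For a box of one of these lists, let $B_k$ be its ancestor in an earlier or equal list $L_k$. Let $J_k$ be the set of coordinates in which $B_k$ has side at least $\rho_{k+1}$.

For $0\le k\le n$, let $\mathcal S_k$ consist of the boxes of $L_{k+2}$ with $|J_{k+1}|\ge|J_k|$. The integers $|J_0|,\dots,|J_{n+1}|$ cannot decrease strictly. So every box of $L_{n+2}$ descends from a member of $\mathcal S=\bigcup_k\mathcal S_k$. We show that $\mathcal S_k$ has total volume $O(\rho_{k+1})$.

First consider its members for which $B_{k+1}$ has clearance below $\rho_{k+1}$. If the path from $B_{k+1}$ to $B_{k+2}$ contains a balanced box, Lemma 2(2) applies. By Lemma 2(1), the remaining ones have total volume at most
$$v_{k+2}^{1/2}\sum_{B\in L_{k+1}}|B|^{1/2}=O(v_{k+1}^{1/2}).$$

For the other members, every step from $B_k$ to $B_{k+1}$ uses both letters on $J=J_k$. Choose $J'\subseteq J_{k+1}$ with $|J'|=|J|$. There are $O(1)$ pairs $(J,J')$. For each pair, Lemma 4 bounds the sum of $\Psi$ over the corresponding boxes $B_{k+1}$ by $\sum_{B\in L_k}|B|^{1-t}=O(v_k^{-t})$. Moreover $|B_{k+1}|\le\Psi(B_{k+1})\,v_{k+1}^t/\rho_{k+2}$. Their total volume is thus $O(v_k^{t/3})=O(\rho_{k+1})$, as required.

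Now let $p<1$ satisfy $p/(1-p)>24n=12/t$. Since $L_{k+2}$ has $O(1/v_{k+2})$ members, Hölder's inequality gives
$$\sum_{B\in\mathcal S_k}|B|^p=O\big(v_{k+2}^{\,pt/12-(1-p)}\big),$$
and the exponent is positive. Fix $v_0$ so that $\sum_{B\in\mathcal S}|B|^p\le1/2$ for every partition. The subtree of a box is a rescaled instance of the problem. So any tree has at most $N(v_{n+2})+\sum_{B\in\mathcal S}N(v/|B|)$ boxes of volume at least $v$. Induction, starting from $N(v)=0$ for $v>1$, yields $N(v)\le2N(v_{n+2})v^{-p}$. Lemma 1(1) concludes. ∎

By Theorems 1 and 4, merging strictly increases the exponent for every $n\ge10$.

## 7 A Slow Front in High Dimension

We construct a front that depends on $d$ coordinates only. Its cut points stay near a hyperplane, and its ratios stay near $1/2$. The ratios are biased so that the hyperplane tends to pass through the larger sub-boxes. The $d$ relevant sides then shrink more slowly than the others. The difficulty is to keep these cut points consistent with one monotone partition.

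In this section $d$ is large and implied constants are absolute. For constants $C_1$ and $C_2\ge3$ chosen below, put
$$u=d^{-C_2},\quad T=\lceil C_1\sqrt d\,\ln d/u\rceil,\quad m=\lceil3\log_2(1/u)\rceil,\quad K=(T+1)m .$$

### 7.1 Two grids

Let $(b_0,\dots,b_5)=(-5,4,8,16,0,-23)$, and $b_l=0$ for $l\ge6$. For $\sigma\in\{0,1\}$, subdivide $[0,1]$ recursively, using the ratio $\frac12e^{\sigma ub_l}$ at level $l$. Let $h_\sigma$ be the increasing homeomorphism mapping each dyadic interval to the corresponding interval of this *$\sigma$-grid*.

The map $h_0$ is the identity. The map $h_1$ is affine between consecutive multiples of $1/64$. It is the identity on $[0,1/64]$, because $\sum b_l=0$. Writing $\|\cdot\|$ for the distance to the nearest integer, we have
$$h_1'=1+u\xi'+O(u^2),\qquad\xi(z)=\sum_lb_l2^{-l}\|2^lz\|,\qquad\int_0^1\xi=\frac9{128}>0 .$$

**Definition 4 (Safe Intervals).** *A dyadic interval of length $2^{-l}$ and midpoint $z$ is safe if $h_1(z)\le z$ and $|h_1-h_0|\le2^{-l}/8$ on it.*

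At each level the safe intervals have total length at least $1/64$. For $l\ge6$, take those inside $[0,1/64]$. For $l=0$, use $\xi(1/2)<0$. For $l=1,\dots,5$, the values of $2^{l+1}\xi$ at the midpoint $1/2-2^{-l-1}$ are $-1,-3,-7,-47,-150$.

### 7.2 Good points

For each $\tau\in[0,d]$ we prescribe a subdivision of $[0,1]^d$ of depth $K$, keeping all $2^d$ sub-boxes at each step. A box $A$ of depth $jm$ is subdivided for the next $m$ levels by a rescaled $\sigma(A)$-grid in every coordinate. Here $\sigma(A)=1$ if $j<T$ and the coordinate sum of the center of $A$ exceeds $\tau$. Otherwise $\sigma(A)=0$.

Given $x\in[0,1]^d$, take $\tau=\Sigma(x)$. Let $B_k$ be the box of depth $k$ containing $x$, let $y_k$ be its cut point, and put $A_j=B_{jm}$. A coordinate is *safe at depth $k$* if the interval of $B_k$ is the image of a safe interval in the current grid.

**Definition 5 (Good Points).** *The point $x$ is good if the following hold for all $j\le T$ and $k<K$.*

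- **(G1)** *The sides of $A_j$ are within a factor $2$ of each other. Those of $A_T$ are at least $d^22^{-Tm}$.*
- **(G2)** *In each coordinate $i$, $x$ is at distance at least $u^2a_i(A_j)$ from the faces of $A_j$.*
- **(G3)** *$|\Sigma(y_k)-\tau|$ is at most $d^{2/3}$ times the longest side of $B_k$.*
- **(G4)** *Each of the letters $0$ and $1$ occurs, in the step from $B_k$ to $B_{k+1}$, on at least $d/200$ coordinates that are safe at depth $k$.*
- **(G5)** *The coordinate sum of the center of $B_K$ differs from $\tau$ by less than half the shortest side of $B_K$.*

We use the local limit theorem [11, Ch. VII] in the following form. Let $g$ be the density of a sum of $d-2$, $d-1$ or $d$ independent centered uniform variables with widths in $[1/2,1]$. Then, uniformly in the widths,
$$\sup g=O(d^{-1/2}),\qquad g=(1+o(1))\,g(0)=\Theta(d^{-1/2})\ \text{ on }[-1,1].\tag{1}$$
The uniformity follows by Fourier inversion and dominated convergence, using $(\sin\omega/\omega)^2\le1/(1+\omega^2/3)$.

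**Lemma 5.** *For suitable $C_1$ and $C_2$, a uniformly random $x$ is good with probability $\Omega(d^{-1/2})$.*

*Proof.* Reveal $A_0,\sigma(A_0),A_1,\dots,A_T$ in turn. Stop at $j$ if the sides of $A_j$ are not within a factor $2$, or if $A_j$ meets the level set of $\Sigma$ through the center of $A_{j-1}$. Until a stop, all interior points of $A_j$ generate the same history. So $x$ is conditionally uniform in $A_j$.

At each $j$, the probability of a failure of (G2) or of a stop of the second kind is $O(du^2+d2^{-m})$. These probabilities sum to $O(1/d)$. For each fixed value of $\sigma$ the grid is a product. Hoeffding's inequality, applied to both values, shows that (G3) or (G4) fails at a given depth with probability $\exp(-\Omega(d^{1/3}))$. In (G3), each summand $x_i-(y_k)_i$ has mean $O(u)$ times the side, which is negligible. Since $K$ is polynomial in $d$, these failures also total $O(1/d)$.

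*Drift of the sides.* Condition on an unstopped $A_j$ with $j<T$, and normalize its longest side to $1$. Let $z\in[0,1]^d$ be the relative position of $x$ in $A_j$. Then $\sigma=1$ exactly when $\sum_ia_i(z_i-\frac12)<0$. The increment
$$\Delta_i=\ln\big(2^ma_i(A_{j+1})/a_i(A_j)\big)=\ln h_\sigma'(h_\sigma^{-1}(z_i))$$
is always $O(u)$. It equals $u\sigma\xi'(z_i)+O(u^2)$ unless $z_i$ is within $O(u)$ of a multiple of $1/64$. Hence $\mathbb E\Delta_i=u\,\mathbb E[\sigma\xi'(z_i)]+O(u^2)$.

Let $g$ be the density of $\sum_{i'\ne i}a_{i'}(z_{i'}-\frac12)$. Integration by parts and (1) give
$$\mathbb E[\sigma\xi'(z_i)]=a_i\int_0^1\xi(\zeta)\,g\big(a_i(\tfrac12-\zeta)\big)\,d\zeta=\Omega(d^{-1/2}).$$
So $\mathbb E\Delta_i\ge c_1u/\sqrt d$ for an absolute $c_1>0$. Set $C_1=3/c_1$. If there is no stop, the conditional means sum to at least $3\ln d$. The martingale formed by the centered increments, frozen at a stop, has variance $O(Tu^2)$. By Chebyshev's inequality, the probability that there is no stop and some side of $A_T$ is below $d^22^{-Tm}$ is $O(1/d)$.

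*Ratios of the sides.* Fix $i\ne i'$ and let $R_j=\ln(a_i(A_j)/a_{i'}(A_j))$, frozen at a stop. Exchanging $z_i$ and $z_{i'}$ changes $\sigma$ with probability $O(|R_j|/\sqrt d)$, by (1) applied to the other $d-2$ coordinates. Therefore $|\mathbb E(\Delta_i-\Delta_{i'})|=O(u|R_j|/\sqrt d+u^2)$. Since $|R_j|\le\ln2$ before a stop,
$$\mathbb ER_{j+1}^2\le\big(1+O(u/\sqrt d)\big)\,\mathbb ER_j^2+O(u^2).$$
It follows that $\mathbb ER_T^2\le u\,d^{C_3}$, where $C_3\ge0$ depends only on $C_1$. Set $C_2=C_3+3$. By Markov's inequality and a union bound over pairs, a stop of the first kind has probability $O(1/d)$.

Finally, if there is no stop, the last $m$ levels are dyadic and $x$ is conditionally uniform in $B_K$. By (1), condition (G5) then has probability $\Omega(d^{-1/2})$. This exceeds the total failure probability $O(1/d)$ of the other conditions. ∎

### 7.3 Consistency of the cut points

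A *marked point of depth $k$* of $x$ is $y_k$ if $k<K$, and any interior point of $B_K$ if $k=K$. It is interior to $B_k$, and for $k<K$ it also belongs to $B_{k+1}$.

**Lemma 6.** *Let $x,x'$ be good with $\Sigma(x)=\Sigma(x')$. Let $y,y'$ be marked points of $x,x'$ of depths $k,k'$. If $y\ll y'$, then $k=k'=K$ and $x,x'$ have the same box $B_K$.*

*Proof.* Primes refer to $x'$. Put $k_0=\min(k,k')$. Let $j\le T$ be largest with $A_j=A_j'$, and let $a$ be the longest side of $A_j$.

If $k_0<jm$, both points lie in $B_{k_0+1}=B'_{k_0+1}$, and one is the cut point of its parent. The word of this box uses both letters by (G4), which rules out $y\ll y'$. So $l=k_0-jm\ge0$. For $i\le3m$, sub-boxes of $A_j$ of depth $jm+i$ have sides $\Theta(2^{-i}a)$.

*Case 1: $l<m$ or $j\ge T-1$.* Then $l\le2m$, and $B_{k_0}$ and $B'_{k_0}$ are cells of a single product grid. Since $y\ll y'$, each interval of the first equals or precedes that of the second. If $k_0=K$, (G5) forces the cells to coincide.

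Let $k_0<K$. If $k\le k'$, the intervals differ wherever $x'$ takes the letter $0$ at depth $k_0$, as otherwise $y_i'\le y_i$. If $k>k'$, they differ wherever $x$ takes the letter $1$. By (G4), $\Sigma(y'_{k_0})-\Sigma(y_{k_0})=\Omega(d2^{-l}a)$, which contradicts (G3).

In the remaining cases $j\le T-2$ and $l\ge m$. Both $\Sigma(y)$ and $\Sigma(y')$ are within $O(d^{2/3}2^{-\min(l,2m)}a)$ of $\tau$. For a cut point this is (G3). For depth $K$ it holds because $B_K$ and $B_K'$ have sides $O(2^{-3m}a)$. As $y\ll y'$, we obtain
$$\|y'-y\|_1=O\big(d^{2/3}2^{-\min(l,2m)}a\big).\tag{2}$$

*Case 2: $l\ge2m$.* Then $\|x'-x\|_\infty=O(d^{2/3}2^{-2m}a)=o(u^22^{-m}a)$. By (G2), $x'$ is interior to $A_{j+1}$, contrary to the choice of $j$.

*Case 3: $m\le l<2m$.* Put $r=l-m$. The boxes $A_{j+1}$ and $A'_{j+1}$ are cells of one product grid, and each interval of the first equals or precedes that of the second. So their labels satisfy $\sigma\le\sigma'$. Consequently, on a safe interval of length $2^{-r}$ and midpoint $z$, we have $|h_\sigma-h_{\sigma'}|\le2^{-r}/8$ and $h_{\sigma'}(z)\le h_\sigma(z)$.

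Suppose $k\le k'$. Take a coordinate $i$ that is safe for $x'$ at depth $k_0$ and has the letter $0$. If $A_{j+1}$ and $A'_{j+1}$ have different $i$th intervals, then $y_i'$ lies beyond the interval of $B_{k_0}$. Since $y_i$ is nearly the midpoint of that interval, $y_i'-y_i=\Omega(2^{-l}a)$.

Otherwise rescale the common interval to $[0,1]$. Then
$$h_{\sigma'}(z-2^{-r-1})\le y_i'\le h_{\sigma'}(z)\le h_\sigma(z),\qquad y_i=h_\sigma(z_*),$$
where $z$ and $z_*$ are midpoints of dyadic intervals of length $2^{-r}$, and that of $z$ is safe. From $y_i<y_i'$ we get $z_*\le z-2^{-r}$. Hence
$$y_i'-y_i\ge h_\sigma(z-2^{-r-1})-2^{-r}/8-h_\sigma(z-2^{-r})\ge2^{-r}/4 .$$
Before rescaling, this is again $\Omega(2^{-l}a)$.

If $k>k'$, use the coordinates that are safe for $x$ and have the letter $1$. When the intervals differ we argue as before. When they agree, $h_{\sigma'}(z)\le h_\sigma(z)\le y_i\le h_\sigma(z+2^{-r-1})$ and $y_i'=h_{\sigma'}(z_*)$. So $z_*\ge z+2^{-r}$, and the same bound follows.

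In both situations (G4) gives $\|y'-y\|_1=\Omega(d2^{-l}a)$, which contradicts (2). ∎

### 7.4 Iterating the construction

**Theorem 5.** *There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, Algorithm 1 with the basic decomposition has $\theta\ge(1+c)n$.*

*Proof.* Fix a large $d$. Let $\mathcal F_\tau$ be the set of boxes $B_K$ of the good points with $\Sigma(x)=\tau$. By (G1), their sides are at least $d^22^{-K}$. So the slice $\Sigma=\tau$ of such a box $B$ projects onto the first $d-1$ coordinates with volume at most $2^Kd^{-2}|B|$. Integrating over $\tau\in[0,d]$ and using Lemma 5, we find a family $\mathcal F=\mathcal F_\tau$ with
$$\sum_{B\in\mathcal F}|B|=\Omega(\sqrt d\,2^{-K})\ge4\cdot2^{-K}.\tag{3}$$
By (G4), every step leading to a member of $\mathcal F$ is a step of the basic decomposition.

Let $H(\lambda)=-\lambda\ln\lambda-\mu\ln\mu$. Along a path at most $6T$ ratios differ from $1/2$, each by $O(u)$. Hence
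$$\sum_{k<K}H(\lambda_k)\ge K\ln2-O(Tu^2)\ge(K-1)\ln2.\tag{4}$$

Place a rescaled copy of the whole construction in each box of $\mathcal F$, and repeat indefinitely. Let $Y$ be the set of prescribed cut points of the proper ancestors of the selected boxes, in all copies. Apply Lemma 6 in the smallest copy to which two given points belong. It shows that no two points of $Y$ satisfy $y\ll y'$.

Let $U$ be the topological closure of the upward closure of $Y$. It contains every $y\in Y$ and no point $x\ll y$. So exact searches for $U$ return all the prescribed ratios.

For $n>d$, take $\overline X=U\times[0,1]^{n-d}$. Over each $B\in\mathcal F$, the search tree contains all $2^{K(n-d)}$ boxes obtained by cutting the other coordinates at the ratios $\lambda_k$. Each of them repeats the construction. Put
$$s=\frac{K-2}{(K-1)(n-d)}.$$
Jensen's inequality gives $\lambda^{1-s}+\mu^{1-s}\ge e^{sH(\lambda)}$. By (3) and (4), the volumes $w$ of all these boxes satisfy
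$$\sum w^{1-s}\ge\sum_{B\in\mathcal F}|B|\;2^{s(n-d)(K-1)}\ge4\cdot2^{-K}\,2^{K-2}=1 .$$
Lemma 1(3) yields $\theta\ge\frac{K-1}{K-2}(n-d)-1$. Since $d$ and $K$ are fixed, this is at least $(1+1/K)n$ for large $n$. ∎

## 8 Conclusions

With exact searches and no propagation, the decomposition decides the worst-case rate of diagonal search. The merged decomposition has the fewest possible boxes and an exponent of order $2^n$. The basic one has an exponent of order $n$, which is optimal in dimensions 2 and 3 and suboptimal in high dimension. The sorted one meets the general lower bound up to a polylogarithmic factor, at the price of one extra box and one sort per step.

Several questions remain open. The constant $c$ in Theorem 5 is very small, and we do not know the first dimension in which the basic decomposition is suboptimal. We do not know whether the logarithms in Theorem 2 are needed. We have not analyzed searches of finite precision or the dominance propagation of [1], and the lower bounds of Theorems 1 and 5 make no claim about those variants. By Proposition 1, propagation cannot improve on the exponent of the sorted decomposition.
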